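# Counting Error Patterns: A One-Sample Proof of the CoT Information Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Altabaa, Montasser and Lafferty (2025) showed that about $d/\mathcal I$ examples annotated with chains of thought (CoT) suffice for small end-to-end error. Here $d$ is the VC dimension of the CoT loss class and $\mathcal I$ is the CoT information. Their proof is a reduction to the $\epsilon$-net theorem, whose standard proof needs a ghost sample, a binomial tail bound and symmetrization. This paper gives a short, self-contained proof that needs none of the three. The idea is that if bad hypotheses are likely to fit a sample, then they are expected to make many different patterns of errors on that same sample. The binomial theorem adds up these patterns, and Sauer's lemma, proved here in a few lines, limits their number. The argument gives explicit constants and improves the dependence on the confidence when $\mathcal I$ is large. We also show that the original formula needs an additive $d$ as $\mathcal I\to\infty$.

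## 1 Introduction

A worked solution can expose a faulty method long before its final answers do. Suppose the task is to decide whether a list of numbers sums to more than 1000, and the chain of thought lists the running totals. A procedure that drops carries may usually reach the right verdict while usually printing a wrong total. A learner who sees the totals can discard it after a few examples.

Altabaa, Montasser and Lafferty (2025), henceforth AML, measure this effect by the *CoT information* $\mathcal I$. Their main theorem (their Section 4.1) concerns a learner that returns any hypothesis reproducing all the observed outputs and chains of thought. It gives end-to-end error at most $\epsilon$, with probability at least $1-\delta$, from $O(M)$ examples, where

$$
M=\Big(1+\frac1{\mathcal I}\Big)\Big(d\log\Big(1+\frac1{\mathcal I}\Big)+\log\frac1\delta\Big). \tag{1}
$$

This paper proves the theorem from first principles. With $m$ examples and $\gamma=1-e^{-\mathcal I}$, the probabilistic part of the proof is the single inequality

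$$
\mathbb P[\text{some bad hypothesis fits the sample}]\cdot(1+\gamma)^m\;\le\;\mathbb E[\text{number of error patterns on the sample}].
$$

The resulting sample size is at most $8M$ when $\mathcal I\le1$, and at most $4M+6d$ otherwise. It is therefore $O(M)$ under the usual convention that the logarithm multiplying $d$ is at least a constant. Without that convention the $O(M)$ bound is false as $\mathcal I\to\infty$, so the term $6d$ is no loss of strength.

**Organization.** Section 2 fixes notation and recalls the existing proof. Section 3 contains the whole of the new proof. Section 4 states two refinements, which are proved in the appendix. Section 5 shows that the additive $d$ is necessary, and Section 6 discusses earlier work.

## 2 Preliminaries: Consistent Learning with Chains of Thought

The model is that of AML. A CoT hypothesis class $\mathcal H$ consists of maps $h:\mathcal X\to\mathcal Y\times\mathcal Z$. The first coordinate, $h^{\mathrm{e2e}}(x)$, is the output, and the second is the chain of thought. Inputs $x_1,x_2,\dots$ are drawn independently from a distribution $\mathcal D$. The learner sees $(x_i,h_\star(x_i))$ for $i\in[m]=\{1,\dots,m\}$, where $h_\star\in\mathcal H$ is the target. We say that $h$ *errs* at $x$ if $h(x)\ne h_\star(x)$, and that $h$ is *CoT consistent* if it errs at none of $x_1,\dots,x_m$.

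Fix $\epsilon,\delta\in(0,1)$. The set of *bad* hypotheses and the CoT information are

$$
\Delta=\Big\{h\in\mathcal H:\ \mathbb P_{x\sim\mathcal D}\big[h^{\mathrm{e2e}}(x)\ne h_\star^{\mathrm{e2e}}(x)\big]>\epsilon\Big\},
\qquad
\mathcal I=\inf_{h\in\Delta}\,-\log\mathbb P_{x\sim\mathcal D}\big[h(x)=h_\star(x)\big].
$$

Logarithms are natural, $\inf\emptyset=\infty$, and $1/\infty=0$. Note that $\mathcal I\ge-\log(1-\epsilon)>0$. By definition, every bad hypothesis errs at a random input with probability at least

$$
\gamma:=1-e^{-\mathcal I}\in(0,1].
$$

The quantity to be bounded is the failure probability

$$
p_m:=\mathbb P\big[\text{some } h\in\Delta \text{ is CoT consistent on } x_1,\dots,x_m\big].
$$

***Dimension.*** A family of sets $\mathcal F$ *shatters* a set $J$ if every subset of $J$ has the form $A\cap J$ with $A\in\mathcal F$. Let $d<\infty$ be the VC dimension of the CoT loss class. This is the largest size of a set shattered by the sets $\{(x,y,z):h(x)\ne(y,z)\}$, $h\in\mathcal H$.

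***Measurability.*** As is customary, the events considered are assumed measurable. This is automatic when $\mathcal X$ is countable, as it is for token strings. In general, the theorem itself fails without some such assumption (Blumer et al., 1989; Campos, Fernandes and Rodrigues, 2026).

### 2.1 Interlude: Where the work lies in the existing proof

A fixed $h$ is CoT consistent with probability $\mathbb P[h(x)=h_\star(x)]^m$. Taking a supremum over $\Delta$ on one side and a union bound on the other gives, for $m\ge1$,

$$
e^{-m\mathcal I}\le p_m\le|\mathcal H|\,e^{-m\mathcal I}. \tag{2}
$$

Both inequalities are due to AML. The second gives their sample size $(\log|\mathcal H|+\log(1/\delta))/\mathcal I$ for finite classes. The difficulty is to replace $\log|\mathcal H|$ by a dimension.

AML do this by converting a guarantee on the CoT error into one on the end-to-end error, and then quoting the realizable VC bound, also called the $\epsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). The standard proof of that bound is by double sampling. Table 1 compares it with the proof below. There, $\Pi(n)$ is the largest number of loss patterns on $n$ examples.

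| Step | Double sampling | Counting error patterns |
|---|---|---|
| Additional data | ghost sample of size $m$ | none |
| Concentration | binomial lower tail | none |
| Symmetrization | random swaps, then a union bound | none |
| Bound on $p_m$ | $2\,\Pi(2m)\,2^{-\gamma m/2}$ | $\Pi(m)(1+\gamma)^{-m}$, by one conditioning and the binomial theorem |
| Combinatorics | Sauer's lemma | Sauer's lemma |

*Table 1: The two proofs. The new bound is always the smaller one, because $1+\gamma\ge2^\gamma$ on $[0,1]$.*

## 3 Key Idea: Counting Error Patterns

**Definition 1 (Error patterns).** The *error pattern* of $h$ on $x_1,\dots,x_n$ is the set $\{i\in[n]:h(x_i)\ne h_\star(x_i)\}$. Let $\mathcal F_n$ be the random family of error patterns of all bad hypotheses.

Failure means that the empty pattern occurs: $p_m=\mathbb P[\emptyset\in\mathcal F_m]$. We compare its probability with that of every other pattern.

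### 3.1 Two properties of error patterns

The first property is that each prescribed error costs at most a factor $\gamma$ in probability. The main theorem needs only the case $n=m$, in which $T$ is arbitrary.

**Lemma 1.** *If $T\subseteq[n]$ omits at most $m$ indices, then $\mathbb P[T\in\mathcal F_n]\ge p_m\,\gamma^{|T|}$.*

*Proof.* Reveal the inputs $x_i$ with $i\in[n]\setminus T$. There are at most $m$ of them, so with probability at least $p_m$ some bad hypothesis errs at none of them. Fix any such outcome and any such hypothesis $h$. The inputs with $i\in T$ are still independent draws from $\mathcal D$, so $h$ errs at all of them with probability at least $\gamma^{|T|}$. When it does, its error pattern is exactly $T$. Integrating over the revealed inputs proves the claim. ∎

The choice of $h$ need not be measurable, since it serves only to bound one section of the event $\{T\in\mathcal F_n\}$ at a time.

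The second property is that there are few patterns. If $\mathcal F_n$ shatters $J\subseteq[n]$, then the examples $(x_i,h_\star(x_i))$, $i\in J$, are distinct and are shattered by the loss class, so $|J|\le d$. Hence the following form of Sauer's lemma applies to $\mathcal F_n$. Its proof is the classical induction.

**Lemma 2.** *If a family $\mathcal F$ of subsets of $[n]$ shatters no set of size $d+1$, then $|\mathcal F|\le s^{-d}(1+s)^n$ for every $s\in(0,1]$.*

*Proof.* Induct on $n$, for all $d\ge0$ at once. If $n=0$ or $d=0$, then $|\mathcal F|\le1$, because two distinct sets shatter a singleton. Otherwise $|\mathcal F|=|\mathcal F'|+|\mathcal F''|$, where

$$
\mathcal F'=\{A\setminus\{n\}:A\in\mathcal F\},\qquad
\mathcal F''=\{A\subseteq[n-1]:A\in\mathcal F\text{ and }A\cup\{n\}\in\mathcal F\}.
$$

The family $\mathcal F'$ shatters no set of size $d+1$. The family $\mathcal F''$ shatters no set $J$ of size $d$, since $\mathcal F$ would then shatter $J\cup\{n\}$. Therefore $|\mathcal F|\le(s^{-d}+s^{-(d-1)})(1+s)^{n-1}=s^{-d}(1+s)^n$. ∎

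### 3.2 Sample complexity via the binomial theorem

**Result 1 (The CoT information bound).** *Let $\mathcal H$ be any CoT hypothesis class whose loss class has VC dimension $d$, let $h_\star\in\mathcal H$, and let $\mathcal D$ be any input distribution. If*

$$
m\ \ge\ 4\Big(1+\frac1{\mathcal I}\Big)\Big(d\log\Big(2+\frac2{\mathcal I}\Big)+\log\frac1\delta\Big),
$$

*then, with probability at least $1-\delta$, all CoT consistent hypotheses in $\mathcal H$ have end-to-end error at most $\epsilon$.*

*Proof.* Sum Lemma 1 over all $T\subseteq[m]$ and apply Lemma 2. For every $s\in(0,1]$,

$$
p_m(1+\gamma)^m=\sum_{T\subseteq[m]}p_m\gamma^{|T|}\ \le\ \sum_{T\subseteq[m]}\mathbb P[T\in\mathcal F_m]\ =\ \mathbb E|\mathcal F_m|\ \le\ s^{-d}(1+s)^m. \tag{3}
$$

Taking $s=\gamma/2$ and using $\gamma\le1$ gives

$$
p_m\le\Big(\frac2\gamma\Big)^d\Big(1-\frac{\gamma}{2+2\gamma}\Big)^m\le\Big(\frac2\gamma\Big)^d e^{-\gamma m/4}.
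$$

This is at most $\delta$ once $m\ge\frac4\gamma\big(d\log\frac2\gamma+\log\frac1\delta\big)$. The assumed bound on $m$ implies this condition, because $\frac1\gamma=1+\frac1{e^{\mathcal I}-1}\le1+\frac1{\mathcal I}$. ∎

In terms of (1), the sample size in Result 1 equals $4M+4(1+1/\mathcal I)\,d\log2$. The second summand is at most $4M$ if $\mathcal I\le1$, and at most $6d$ if $\mathcal I>1$. This is the comparison claimed in the introduction.

## 4 Sharper Guarantees: Upper Bounds from the Same Count

The main theorem is now proved. The same two lemmas sharpen it at both ends of the range of $\mathcal I$.

### 4.1 Small CoT information

A smaller $s$ in (3) brings the leading constant down to one. Komlós, Pach and Woeginger (1992) obtained this constant for $\epsilon$-nets by tuning the size of the ghost sample.

**Result 2 (Leading constant one).** *As $\mathcal I\to0$, uniformly in $d$ and $\delta$, the conclusion of Result 1 holds for*

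$$
m\ge(1+o(1))\,\frac{d\log(1/\mathcal I)+\log(1/\delta)}{\mathcal I}.
$$

### 4.2 Large CoT information

The expression (1) asks for at least $\log(1/\delta)$ examples, however informative the chain of thought is. The bound for finite classes has no such term, and it can be removed for infinite classes too.

**Result 3 (Highly informative chains of thought).** *If $\mathcal I\ge10$, the conclusion of Result 1 holds whenever $m>2d$ and $m\ge4\log(1/\delta)/\mathcal I$. Consequently, for all $d\ge1$ and $\mathcal I\in(0,\infty]$, CoT consistency has sample complexity*

$$
O\Big(d+\frac{d\log(2+2/\mathcal I)+\log(1/\delta)}{\mathcal I}\Big),
$$

*with an absolute implied constant.*

Both results are proved in Appendix A.

## 5 Lower Bounds for CoT Consistency

By the first inequality in (2), the term $\log(1/\delta)/\mathcal I$ in Result 3 is necessary for every class. The following example shows that the additive $d$ is necessary in the worst case.

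**Example (Memorizing the sample).** Let $d\ge2$, $N\ge2d$ and $\epsilon=\delta=1/2$. Let $\mathcal D$ be uniform on $\mathcal X=[N]$, let $\mathcal Y=\{0,1\}$, and let $\mathcal Z$ be a single point. The class consists of $h_\star\equiv0$ and the functions $h_A(x)=\mathbf 1\{x\notin A\}$ with $|A|\le d-1$.

The loss class has VC dimension $d$. Indeed, any $d$ distinct inputs labeled $0$ are shattered. Conversely, shattered examples must have distinct inputs on which every binary labeling is realized. On $d+1$ distinct inputs, however, no hypothesis takes the value $1$ exactly once.

Every $h_A$ is bad, and $\mathcal I=\log(N/(d-1))$. If $m\le d-1$, then $h_{\{x_1,\dots,x_m\}}$ is consistent, so $p_m=1$. Thus at least $d$ examples are needed for every $N$, whereas $M\to\log2$ as $N\to\infty$. Since $d$ is arbitrary, no absolute multiple of $M$, read literally, is a valid sample size.

The discrepancy arises because the classical bound $O((d\log(1/\gamma)+\log(1/\delta))/\gamma)$ requires $\gamma$ to be bounded away from $1$. AML's formula is unaffected on any bounded range of $\mathcal I$.

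## 6 Discussion and Related Work

### 6.1 Further explorations

***The $\epsilon$-net theorem.*** The proof uses only that the error sets of the bad hypotheses have probability at least $\gamma$ and VC dimension at most $d$. It therefore proves the $\epsilon$-net theorem itself. For any family of sets with these two properties, $m$ independent points miss some member with probability at most $(2/\gamma)^de^{-\gamma m/4}$.

***Distribution shift.*** For the same reason, $\Delta$ may be defined by the error under a test distribution, while the agreement probability in $\mathcal I$ is computed under the training distribution. Provided $\mathcal I>0$, Results 1–3 hold unchanged. This gives the transfer bound for infinite classes that AML mention in their appendix.

### 6.2 Related work

The model, the CoT information and the theorem are due to AML. Joshi et al. (2025) had earlier analyzed CoT consistency through the VC dimension of the loss class. Later work on the sample complexity of autoregressive classes includes Hanneke, Mehalel and Moran (2026), Li (2026), and Altabaa, Lafferty and Montasser (2026).

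The closest earlier proof is the double sampling argument of Vapnik and Chervonenkis (1971), in the realizable form given by Haussler and Welzl (1987) and Blumer et al. (1989). Lemma 1 keeps its opening move, which is to select a bad hypothesis using some points and test it on independent ones. Komlós, Pach and Woeginger (1992) and Shawe-Taylor, Anthony and Biggs (1993) improved the constants by using samples of unequal size.

The proof here differs in two ways. The selected hypothesis must err on *all* the test points, which replaces the tail bound by a product. The test points also range over *all* subsets of the original sample, which replaces symmetrization by the binomial theorem. We are not aware of an earlier appearance of the resulting inequality $p_m(1+\gamma)^m\le\mathbb E|\mathcal F_m|$.

Lemma 2 is not new. It is the lemma of Vapnik and Chervonenkis (1971), Sauer (1972) and Shelah (1972), with the textbook estimate $\sum_{i\le d}\binom ni\le s^{-d}(1+s)^n$ built into the induction.

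Other routes to $\epsilon$-nets go through $\epsilon$-approximations (see Mustafa and Varadarajan, 2017). In particular, Csikós and Mustafa (2020) give an elementary proof of a stronger approximation theorem for finite set systems, using Chernoff bounds and chaining.

Two recent analyses of voting learners use related devices. Rawal and Zhivotovskiy (2026) express moments through the event that several fresh points all lie in an error set, and they take the realizable VC bound as an input. Hanneke and Shaeiri (2026) fit a hypothesis to every subsample and compare the resulting error patterns with Sauer's lemma. Their count bounds the leave-one-out error of a majority vote, whereas (3) controls all consistent hypotheses at once.

### 6.3 Conclusion and future work

The CoT information bound follows from one conditioning, the binomial theorem and Sauer's induction. This paper does not treat AML's agnostic bound or their minimax lower bounds, which are separate results. The agnostic bound rests on uniform convergence at the rate $\sqrt{d/m}$, and it would be interesting to know whether a count like (3) can give that rate without chaining.

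## A Proofs for Section 4: Sharper Guarantees

### A.1 Proof of Result 2

Take $s=\eta\gamma$ in (3), with $\eta\in(0,1)$. Since $1/\gamma\le1+1/\mathcal I$,

$$
p_m\le(\eta\gamma)^{-d}\Big(1-\frac{1-\eta}{1+1/\gamma}\Big)^m
\le\Big(\frac{1+1/\mathcal I}{\eta}\Big)^d\exp\Big(-\frac{(1-\eta)m}{2+1/\mathcal I}\Big).
$$

Hence $p_m\le\delta$ whenever

$$
m\ge\frac{2+1/\mathcal I}{1-\eta}\Big(d\log\frac{1+1/\mathcal I}{\eta}+\log\frac1\delta\Big).
$$

For $\mathcal I<1/e$, choose $\eta=1/\log(1/\mathcal I)$. As $\mathcal I\to0$, the prefactor is $(1+o(1))/\mathcal I$, and the logarithm multiplying $d$ is $(1+o(1))\log(1/\mathcal I)$. Neither depends on $d$ or $\delta$. ∎

### A.2 Proof of Result 3

Let $b$ be an integer with $2\le b\le e^{\mathcal I}$, so that $\gamma\ge1-1/b$. Put $n=bm$. Sum Lemma 1 over the sets $T\subseteq[n]$ that omit exactly $m$ indices, and apply Lemma 2 with $s=1/b$:

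$$
\binom{bm}{m}\,p_m\,\gamma^{(b-1)m}\le\mathbb E|\mathcal F_n|\le b^d(1+1/b)^{bm}\le b^de^m.
$$

Choosing one index from each of $m$ blocks of size $b$ shows that $\binom{bm}{m}\ge b^m$. Also $\gamma^{b-1}\ge(1+\frac1{b-1})^{-(b-1)}\ge1/e$. Since $m>2d$,

$$
p_m\le e^{2m}\,b^{\,d-m}\le e^{2m}\,b^{-m/2}.
$$

If $\mathcal I=\infty$, letting $b\to\infty$ gives $p_m=0$. If $10\le\mathcal I<\infty$, take $b=\lfloor e^{\mathcal I}\rfloor\ge e^{\mathcal I-1}$. Then

$$
p_m\le e^{-m(\mathcal I-5)/2}\le e^{-m\mathcal I/4}\le\delta.
$$

This proves the first assertion, and the stated sample complexity for $\mathcal I\ge10$. For $\mathcal I<10$ that sample complexity follows from Result 1, because $1+1/\mathcal I\le11/\mathcal I$. ∎
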